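\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}_{train}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}

\title{Local Mixup as a Running Average:\\ A Short Proof of the Bias/Variance Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Local Mixup} is a variant of \emph{Mixup} that favors interpolations between nearby samples. The main theorem of Baena, Drumetz and Gripon concerns a periodic one-dimensional dataset. As the number $K$ of neighbors grows, the optimal model tends to the mean label, its squared bias tends to the variance of the labels, and its own variance tends to zero and is eventually nonincreasing. We prove the whole statement in a few lines, using one counting identity, Ces\`aro averaging and the triangle inequality. A separate short argument shows that, for nonconstant labels, the variance strictly decreases and the bias strictly increases at every $K\geq 1$.
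\end{abstract}

\section{Introduction}

Data augmentation regularizes a model by training it on artificial examples. In \emph{Mixup}~\citep{zhang}, these examples are convex combinations of two inputs, labeled by the same combination of the two outputs. A segment joining distant inputs may cross a region where its labels are wrong, an effect called \emph{manifold intrusion}~\citep{guo}.

In~\citep{baena}, the authors respond with \emph{Local Mixup}, which reduces or removes the contribution of long segments. Their central result, Theorem~4.2 of that paper, says that on a periodic grid the range $K$ of the interpolations trades variance for bias. Its delicate part is the eventual monotonicity of the variance, which does not follow from convergence to zero. The purpose of this paper is to obtain both from the same elementary limit.

The contributions are the following:
\begin{itemize}[noitemsep,topsep=2pt]
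\item We give a short, self-contained proof of the full periodic theorem. It consists of Lemma~\ref{lem:count} and the proof of Theorem~\ref{thm:main}, and uses nothing else in the paper.
\item From the same lemma we recover, in sharper form, the companion bounds for i.i.d.\ outputs (Theorem~\ref{thm:iid}).
\item We show that the trade-off is monotone from $K=1$ onward, for two natural ways of weighting the segments (Theorems~\ref{thm:all} and~\ref{thm:density}).
\end{itemize}

\section{Related Work}

\textbf{Notation:}
We identify functions on $\mathbb{Z}/n\mathbb{Z}$ with $n$-periodic sequences. The input $x_i=i$ has label $y_i\in\mathbb{R}$. For such a sequence $u$ we write $\E[u]=\frac1n\sum_{i=0}^{n-1}u_i$ and $\|u\|^2=\E[|u|^2]$.

\medskip\noindent
\textbf{Minimizers of the Mixup loss:}
\citet{carratino} describe \emph{Mixup} as empirical risk minimization on transformed and perturbed data. \citet{chidambaram} express the optimal classifier at a point through the segments passing near that point. \citet{baena} use a barycenter formula of the same kind in dimension one, recalled in Definition~\ref{def:model}.

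\medskip\noindent
\textbf{The earlier proof:}
The argument in~\citep{baena} has four steps. It computes the mean of the model through a triple sum. It bounds the contribution of the segments of a given length from both sides, in a lemma whose proof is left to supplementary material. It sums these bounds to get convergence. Finally, it compares the squares of two consecutive models at each input by means of an asymptotic equivalent. This last step does not hold as written (Section~\ref{sec:discussion}). Our numbering and comparisons refer to the arXiv text; we have not examined the proofs in the later published versions, such as~\citep{baenajournal}. We know of no other proof.

\medskip\noindent
\textbf{Our approach:}
We center the labels and regard the model as a running average, to which segments are added in order of length. The mean of the newest labels is asymptotically half the current average, so adding them reduces its norm. No expansion of a difference of variances is needed. The tools are classical: Lemma~\ref{lem:count} is the usual way of writing the triangular weights of~\citet{fejer} as a double sum, and Ces\`aro's lemma says that the arithmetic means of a convergent sequence have the same limit.

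\section{Local Mixup in dimension 1}

With $K$ neighbors on each side, the interpolated segments are the intervals $[j,j+k]$ with $j\in\mathbb{Z}$ and $1\leq k\leq K$. As in~\citep{baena}, long segments wind around the circle, so $K$ may tend to infinity while $n$ is fixed. The input $i$ lies on $k+1$ segments of length $k$, namely $[i-l,i-l+k]$ for $0\leq l\leq k$. The virtual labels that they assign to $i$ have sum
\begin{equation}\label{eq:B}
B_k(i)=\sum_{l=0}^{k}\frac{(k-l)\,y_{i-l}+l\,y_{i-l+k}}{k}.
\end{equation}
The prediction that minimizes the total squared error against all the virtual labels at $i$ is their average.

\begin{definition}[Local Mixup model]\label{def:model}
For $K\geq1$,
\begin{equation}\label{eq:f}
f^*_K=\frac{B_1+\dots+B_K}{N_K},\qquad N_K=\sum_{k=1}^K(k+1)=\frac{K(K+3)}{2}.
\end{equation}
\end{definition}

This is exactly the function in Equations~(4) and~(5) of~\citep{baena}. Indeed, the terms $l=0$ and $l=k$ of~\eqref{eq:B} both equal $y_i$, and the other terms add up to the quantity denoted there by $A_k(x_i)$.

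\begin{lemma}\label{lem:count}
For any sequence $y$ and any $k\geq 1$,
\begin{equation}\label{eq:Q}
B_k=y+\frac{Q_k}{k},\qquad\text{where}\quad Q_k(i)=\sum_{a=0}^{k-1}\sum_{b=0}^{k-1}y_{i+a-b}.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:B}, the coefficient of $y_{i+d}$ in $kB_k(i)-ky_i$ is $k-|d|$ for $|d|\leq k$. This is also the number of pairs $0\leq a,b<k$ with $a-b=d$.
\end{proof}

\section{The bias/variance trade-off}

\subsection{Periodic setting}

We keep the conventions of~\citep{baena}.

\begin{definition}[Bias and Variance]
For a function $f$ on $\mathbb{Z}/n\mathbb{Z}$, set $\Bias^2(f)=\|f-y\|^2$ and $\Var(f)=\|f-\E[f]\|^2$.
\end{definition}

\begin{theorem}[Baena, Drumetz and Gripon]\label{thm:main}
For any labels $y$ on $\mathbb{Z}/n\mathbb{Z}$, as $K\to\infty$,
\[
f^*_K(i)\to\E[y]\ \text{ for every } i,\qquad
\Bias^2(f^*_K)\to\E\big[(y-\E[y])^2\big],\qquad
\Var(f^*_K)\to0.
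\]
Moreover, $\Var(f^*_{K+1})\leq\Var(f^*_K)$ for all sufficiently large $K$.
\end{theorem}

\begin{proof}
The model $f^*_K$ is a weighted average of translates of $y$. Subtracting a constant from $y$ therefore subtracts it from $f^*_K$, and we may assume $\E[y]=0$. Then $f^*_K$ also has mean zero, so $\Var(f^*_K)=\|f^*_K\|^2$. The case $y=0$ is trivial, so let $y\neq0$.

Any $n$ consecutive labels sum to zero. We can thus delete full periods from each of the two sums in~\eqref{eq:Q}, which leaves fewer than $n^2$ terms. Hence $Q_k$ is bounded and $B_k\to y$. By Ces\`aro's lemma,
\begin{equation}\label{eq:limit}
\frac{K+3}{2}\,f^*_K=\frac{B_1+\dots+B_K}{K}\longrightarrow y.
\end{equation}
In particular $f^*_K\to0$, which gives the three limits.

Finally, $\|B_{K+1}\|\to\|y\|$, whereas $(K+2)\|f^*_K\|\to2\|y\|$ by~\eqref{eq:limit}. So for large $K$ the triangle inequality gives
\[
\|f^*_{K+1}\|=\frac{\|N_Kf^*_K+B_{K+1}\|}{N_K+K+2}
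<\frac{N_K\|f^*_K\|+(K+2)\|f^*_K\|}{N_K+K+2}=\|f^*_K\|.\qedhere
\]
\end{proof}

The proof applies unchanged to vector labels, such as one-hot encodings. Equation~\eqref{eq:limit} also provides the exact rate: $K^2\Var(f^*_K)\to4\Var(y)$.

\subsection{I.i.d.\ output setting}

Now let the labels $(y_i)_{i\in\mathbb{Z}}$ be i.i.d.\ with variance $\sigma^2$, and define $f^*_K$ by~\eqref{eq:f}. In this subsection only, the variance is taken over the draw of the labels.

\begin{theorem}\label{thm:iid}
For every $K\geq1$ and every $i$,
\[
\frac{\sigma^2}{2K-1}\leq\Var\big(f^*_K(i)\big)\leq\frac{4\sigma^2}{K+3}.
\]
\end{theorem}
\begin{proof}
Write $f^*_K(i)=\sum_{|d|<K}w_d\,y_{i+d}$, with $w_d\geq0$ and $\sum_d w_d=1$. Its variance is $\sigma^2\sum_d w_d^2$. The Cauchy--Schwarz inequality gives $\sum_d w_d^2\geq1/(2K-1)$. By Lemma~\ref{lem:count}, each coefficient of $B_k$ is at most $2$, so $\sum_d w_d^2\leq\max_d w_d\leq 2K/N_K=4/(K+3)$.
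\end{proof}

For $K\geq32$ this implies the bounds $16\sigma^2/K^2\leq\Var(f^*_K(i))\leq8\sigma^2/K$, which \citet[Theorem~4.4]{baena} state for large $K$.

\section{Beyond large neighborhoods}

We return to periodic labels and prove more than Theorem~\ref{thm:main} asserts.

\subsection{Monotonicity for every $K$}

Expand $y_i=\sum_z c_z z^i$, where $z$ ranges over the $n$-th roots of unity. By~\eqref{eq:Q}, the map $y\mapsto Q_k/k$ multiplies $c_z$ by the Fej\'er kernel
\[
F_k=\frac{|D_k|^2}{k},\qquad D_k=1+z+\dots+z^{k-1}.
\]
If a model $f$ is obtained from $y$ by multiplying each $c_z$ by a real number $m(z)$, with $m(1)=1$, then Parseval's identity reads
\begin{equation}\label{eq:parseval}
\Var(f)=\sum_{z\neq1}m(z)^2|c_z|^2,\qquad
\Bias^2(f)=\sum_{z\neq1}\big(1-m(z)\big)^2|c_z|^2.
\end{equation}

The next lemma controls these multipliers. Its last step is a standard device for subadditive sequences, used for instance to solve~\citep{apmo}.

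\begin{lemma}\label{lem:sub}
For every $K\geq1$, we have $KF_{K+1}\leq2(F_1+\dots+F_K)$.
\end{lemma}
\begin{proof}
Since $D_{p+q}=D_p+z^pD_q$, the Cauchy--Schwarz inequality gives
\[
|D_{p+q}|^2\leq\big(\sqrt{pF_p}+\sqrt{qF_q}\big)^2\leq(p+q)(F_p+F_q).
\]
Thus $F_{p+q}\leq F_p+F_q$. Sum this over the $K$ pairs of positive integers with $p+q=K+1$.
\end{proof}

\begin{theorem}\label{thm:all}
If $y$ is not constant, then for every $K\geq1$,
\[
\Var(f^*_{K+1})<\Var(f^*_K)\qquad\text{and}\qquad\Bias^2(f^*_{K+1})>\Bias^2(f^*_K).
\]
\end{theorem}
\begin{proof}
The multiplier of $f^*_K$ is $m_K=(K+F_1+\dots+F_K)/N_K$, which equals $1$ at $z=1$. Fix $z\neq1$, so that $F_{K+1}<K+1$. Together with Lemma~\ref{lem:sub}, this yields
\[
m_K\geq\frac{2+F_{K+1}}{K+3}>\frac{1+F_{K+1}}{K+2},
\qquad\text{hence}\qquad
m_{K+1}=\frac{N_Km_K+1+F_{K+1}}{N_K+K+2}<m_K.
\]
Therefore $1=m_1>m_2>\dots>0$. Since $c_z\neq0$ for some $z\neq1$, Equation~\eqref{eq:parseval} gives both claims.
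\end{proof}

\subsection{Weighting segments by their density}

Following~\citep{baena}, Definition~\ref{def:model} counts each segment through a point once. If the loss is instead integrated over a uniform mixing coefficient, a segment of length $k$ has density $1/k$, and the minimizer is a different function. The trade-off holds for it as well.

\begin{theorem}\label{thm:density}
Among continuous $n$-periodic functions $g:\mathbb{R}\to\mathbb{R}$, the loss
\[
J(g)=\sum_{k=1}^K\sum_{j=0}^{n-1}\int_0^1\big(g(j+\lambda k)-(1-\lambda)y_j-\lambda y_{j+k}\big)^2\,d\lambda
\]
has a unique minimizer $g_K$. Its restriction to $\mathbb{Z}/n\mathbb{Z}$ satisfies the three limits of Theorem~\ref{thm:main}, and has nonincreasing variance and nondecreasing bias for all $K\geq1$.
\end{theorem}
\begin{proof}
A noninteger $x$ lies on $k$ segments of length $k$. Let $g_K(x)$ be the average of the virtual labels at $x$, with weight $1/k$ for each segment of length $k\leq K$; the total weight is $K$. Substituting $x=j+\lambda k$ and completing the square gives $J(g)=K\int_0^n(g-g_K)^2\,dx+\text{constant}$.

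When $x$ tends to an integer $i$ from either side, its $k$ segments of length $k$ are those of~\eqref{eq:B}, except one that has $i$ as an endpoint. The sum of their labels tends to $B_k(i)-y_i=Q_k(i)/k$. So $g_K$ extends continuously, is the unique minimizer, and satisfies
\[
g_K(i)=\frac1K\sum_{k=1}^K\frac{Q_k(i)}{k^2}.
\]
Its multiplier is $H_K/K$, where $H_K=\sum_{k=1}^K F_k/k$. This is nonnegative, and equals $1$ when $z=1$ or $K=1$. For $z\neq1$ the sums $D_k$ are bounded, so $H_K/K\to0$. The three limits follow.

For monotonicity we use the inequality $F_K\leq H_K$ of~\citep{apmo}, whose usual proof by induction we recall. It is an equality for $K=1$. If it holds up to $K$, then by Lemma~\ref{lem:sub},
\[
(K+1)H_K=\sum_{k=1}^K(H_k+F_k)\geq2\sum_{k=1}^KF_k\geq KF_{K+1}.
\]
Since $H_{K+1}=H_K+F_{K+1}/(K+1)$, this rearranges both to $F_{K+1}\leq H_{K+1}$ and to $H_{K+1}/(K+1)\leq H_K/K$. We conclude with~\eqref{eq:parseval}.
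\end{proof}

\subsection{Discussion}\label{sec:discussion}

In~\citep{baena}, the monotonicity of the variance is deduced from the claim that $f^*_{K+1}(x)^2\leq f^*_K(x)^2$ at every input once $K$ is large. For uncentered labels this claim can fail at every $K$. Take $n=2$ and $y_i=1+(-1)^i$. Then $f^*_K(1)=1-m_K(-1)$, which takes the values $0,\ 2/5,\ 14/27,\dots$ and increases strictly by the proof of Theorem~\ref{thm:all}. The statement of the theorem is unaffected. What shrinks is the distance to the mean label, and this is why our proof begins by centering.

\section{Conclusion}

For centered periodic labels, the virtual labels produced at an input by the segments of length $k$ have a sum that tends to the true label. This one fact gives the convergence of the \emph{Local Mixup} model, the limits of its bias and variance, and the eventual decrease of the variance. Subadditivity of the Fej\'er kernel then extends the trade-off to every $K\geq1$. All these arguments rely on translation invariance, and we leave open what happens for irregularly spaced inputs.

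\end{document}
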